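# Testing random variables for any pattern of interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given independent samples of a distribution over a multiway table, we ask how many are needed to test whether it factorizes in a prescribed way, that is, whether it belongs to a given hierarchical log-linear model or is $\epsilon$-far from it in the $L_1$ norm. We determine the exponent of the sample complexity for every such model, and so for Markov random fields on every graph, when the alphabet sizes are arbitrary positive powers of a parameter $n$.

The exponent is the least number satisfying three explicit conditions. One involves minimum vertex cuts, one counts collisions, and one involves large intersections of factors. As a step in the proof, we show that any exponential family of conditional distributions with $D$ binary features, $a$ covariate values and $m$ labels can be tested with $\tilde O(a^{2/3}m^{1/3}+m+D)$ samples.

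## 1 Introduction

Nadia audits insurance claims. Each claim names a clinic, a diagnosis and a drug. Any two of these are obviously related, and she wants to know whether the pairwise relations are the whole story. Most triples of codes never occur in her files, so the $\chi^2$ approximation is of no use. How many claims must she read? And how does the answer change when next year's form has a fourth field?

Her hypothesis is a *hierarchical log-linear model* [12]. Let $V$ be a finite set of variables. Let $\Delta$ be a family of subsets of $V$, closed under taking subsets, that contains all singletons but not $V$. Its members are *faces*, and its maximal members are *facets*. A function *factorizes* over $\Delta$ if it has the form
$$\prod_{F\in\Delta}\varphi_F(x_F),\qquad \varphi_F\ge 0 .$$
Let $\mathcal M(\Delta)$ be the set of distributions that factorize. A test receives samples of an arbitrary distribution $p$. With probability $2/3$, it must output PASS if $p\in\mathcal M(\Delta)$, and FAIL if $p$ is $\epsilon$-far from $\mathcal M(\Delta)$ in $L_1$. Taking $\Delta$ to be the cliques of a graph gives the Markov random fields on that graph.

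The simplest case is independence in an $a\times m$ table with $a\ge m$. Batu, Fischer, Fortnow, Kumar, Rubinfeld and White [5] found its complexity to be about $a^{2/3}m^{1/3}$, which can be much less than the number of parameters. This was sharpened and extended to several variables in [14, 1, 10]. Canonne, Diakonikolas, Kane and Stewart [6] gave a test for conditional independence, the case of two facets. They proved it optimal for some shapes of table, and [17] treats further regimes. Work on testing Ising models, such as [8], assumes that the input already factorizes, which is a different problem. We know of no earlier characterization for general $\Delta$.

**Our results.** Let variable $v$ take $\lceil n^{\alpha_v}\rceil$ values, where $\alpha_v>0$. For $S\subseteq V$, let $X_S$ be the set of joint values of $S$ and let $N_S=|X_S|$. The *weight* of $S$ is $\alpha(S)=\sum_{v\in S}\alpha_v$. Write $N=N_V$, and let $\Delta[S]$ consist of the faces contained in $S$.

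A *separation* is a pair $(A,B)$ with $A\cup B=V$ such that each face lies in $A$ or in $B$. Its *order* is $\alpha(A\cap B)$. It *separates* $F$ from $F'$ if $F\subseteq A$ and $F'\subseteq B$. We call $\Delta$ *prime* if it has no separation with $A,B\neq V$ in which $A\cap B$ is a face. Define
$$\kappa(\Delta)=\max_{P,F,F'}\ \min\{\text{order of a separation of }\Delta[P]\text{ that separates }F\text{ from }F'\}.$$
Here $\Delta[P]$ is prime and $F,F'$ are distinct facets of $\Delta[P]$. An empty maximum is $0$.

Given $\sigma>0$, call a set *heavy* if its weight exceeds $\sigma$, and *light* otherwise. Join two heavy facets when their intersection is heavy. The union of the facets in a connected component is a *cluster*. We call $\sigma$ *admissible* if:

* **(A)** $\sigma\ge\kappa(\Delta)$.
* **(B)** $2\sigma\ge\alpha(V)+\sum_{K}(\alpha(K)-\sigma)$, where $K$ ranges over the clusters.
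* **(C)** $7\sigma\ge2\alpha(U)+4\beta$ whenever $\beta>\sigma$ and $U$ is the union of two or more facets that are connected by intersections of weight at least $\beta$.

Admissibility is preserved under decreasing limits, so there is a least admissible number $\sigma^*$.

**Theorem 1** *Fix $\Delta$ and $\alpha$. There is a test for $\mathcal M(\Delta)$ that uses $n^{\sigma^*}\mathrm{poly}(\log n,\epsilon^{-1})$ samples. For $\epsilon$ below an absolute constant, every test needs $n^{\sigma^*-o(1)}$ samples.*

Here are some examples, up to factors $n^{o(1)}$.

| Facets | Alphabet sizes | Samples |
|---|---|---|
| $1,2$ | $a\ge b$ | $a^{2/3}b^{1/3}$ (as in [5]) |
| $12,13$ | $n,n,n$ | $n^{7/4}$ (as in [6]) |
| $12,13,23$ | $a\ge b\ge c$ | $ac+(ab)^{2/3}c^{1/3}$ |
| $12,23,34,14$ | $a,b,c,b$ with $a\ge b\ge c$ | $ac+a^{3/4}bc^{1/4}$ |
| $12,13,23,14$ | $n^4,n^4,n,n^4$ | $n^{29/4}$ |

In the fourth line, $ac$ is the size of a cut and not of any factor. The last line shows that a model does not reduce to its parts. Its triangle alone has exponent $17/3$, and filling in the triangle gives a conditional independence model of exponent $15/2$. The answer is neither.

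The theorem also separates factorization from the conditional independence statements that characterize it for positive distributions. Take the complete graph on $d\ge7$ vertices with two disjoint edges removed, and alphabets of size $n$. Each of its two statements has exponent $(6d-8)/7$, while factorization has the larger exponent $d-2$.

Our main algorithmic step concerns a *regression family*
$$k_\theta(y|x)\propto h(x,y)\,e^{\theta\cdot\phi(x,y)},\qquad x\in[a],\ y\in[m],\ \theta\in\mathbb R^D .$$
The table $h\ge0$, which has no zero row, and the features $\phi(x,y)\in\{0,1\}^D$ are known. We call $x$ the *row* and $y$ the *label*. For a row distribution $\rho$ and a kernel $k$, we write $\rho k$ for the joint distribution.

**Theorem 2** *The property of being of the form $\rho k_\theta$, for some $\rho$ and $\theta$, can be tested with $(a^{2/3}m^{1/3}+m+D)\,\mathrm{poly}(\log(amD),\epsilon^{-1})$ samples.*

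For instance, when $a\ge m$, about $a^{2/3}m^{1/3}$ samples decide whether $p$ equals an explicit table up to rescaling of its rows and columns. This question combines the independence and identity problems of [5].

Our results concern sample size only. The tests are not computationally efficient, and we do not optimize the dependence on $\epsilon$.

**Overview of our techniques.** The tests in [5] use a *sieve*, which turns one batch of samples into another while preserving the hypothesis. Our sieve redraws the labels from a learned model, conditioned on the sufficient statistic. Its output is always close to the learned model. Under the hypothesis, however, the output has the true distribution, so the learning error causes no bias. Conditioning on a sufficient statistic is classical [4, 9, 3]. The difficulty is to prove power. We show only that a bad input is caught with inverse polynomial probability, and then amplify this to constant probability by doubling the sample.

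For a general model, condition (A) lets us separate the clusters by light cuts. We test each cluster using (C), and the remaining dependencies using (B). We then replace the marginal of each cluster by a sample of it. This gives an explicit *skeleton* whose distance from the model can be computed.

Each condition has its own lower bound. For (A), we route a large random index along a maximum flow and hide a graph of high girth at each value of the index. For (B) and (C), we hide collisions among rare cells behind collisions among more frequent ones, as in [5, 10, 6]. The new difficulty is that overlapping factors do not split the table into independent strata.

## 2 Preliminary tools

We write $|\cdot|$ for the $L_1$ norm, $p_S$ for a marginal, and $\mathsf U$ for a uniform distribution. The notation $\tilde O$ hides polynomials in the logarithms of the size parameters and in the inverse accuracy. "With high probability" means with probability at least any prescribed constant below $1$. Implicit constants may depend on that constant, on $\Delta$ and on $\alpha$.

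The acceptance probability of a test is continuous in $p$, and positive distributions are dense in $\mathcal M(\Delta)$. So in Section 4 we take $p$, and the factorizing distributions compared with it, to be positive.

### 2.1 Gluing

For distributions $P$ on $X_A$ and $Q$ on $X_B$, let $P\bowtie Q=P(x_A)Q(x_B|x_{A\cap B})$. For $C\subseteq B$, the triangle inequality gives
$$\sum_{z\in X_C}Q_C(z)\,|Q(\cdot|z)-Q'(\cdot|z)|\le2|Q-Q'|.\tag{1}$$
Hence, if $P$ and $Q$ have the same marginal on $A\cap B$,
$$|P\bowtie Q-P'\bowtie Q'|\le|P-P'|+2|Q-Q'|.\tag{2}$$

### 2.2 Decomposing a model

A *tree decomposition* is a tree of subsets of $V$, called *bags*, such that every face lies in a bag and the bags containing any one variable form a subtree. The *adhesion* of an edge is the intersection of its two bags. The next lemma combines decomposition into primes [13] with the uncrossing argument of [16].

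**Lemma 3** *If (A) holds, there is a tree decomposition in which every adhesion is light or a face. Moreover, if a bag $B$ contains a heavy face, it contains one, $H(B)$, that includes all the others.*

PROOF: Let $(A,B)$ be a separation. Tree decompositions of its two sides can be joined by an edge whenever each has a bag containing $A\cap B$. This is automatic when $A\cap B$ is a face, so by induction we may assume that $\Delta$ is prime. Then any two heavy facets are separated by a separation of order at most $\sigma$.

We show that any family with this last property has a decomposition with light adhesions and at most one heavy facet per bag. That suffices, because a heavy face then lies in only one bag. We use induction on the number of heavy facets, which we may assume is at least two.

Choose $(A,B)$ of least order among the separations that separate some two heavy facets, and put $C=A\cap B$. Each heavy facet lies on exactly one side. Add $C$ as a face to $\Delta[A]$ and to $\Delta[B]$. It is enough to check that both keep the property.

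Let $F,F'\subseteq A$ and $F''\subseteq B$ be distinct heavy facets. Let $(A',B')$ separate $F$ from $F'$ with order at most $\sigma$. By symmetry, assume $F''\subseteq B'$. The separation $(A\cup A',B\cap B')$ separates $F$ from $F''$, so its order is at least $\alpha(C)$. Its order and that of $(A\cap A',B\cup B')$ add up to $\alpha(C)+\alpha(A'\cap B')$. So the latter separation has order at most $\sigma$. It separates $F$ from $F'$ and has $C$ on one side, and we restrict it to $A$. ■

Delete the edges with light adhesion, and call the resulting subtrees *regions*. Consider a region that contains a heavy face. Each of its adhesions $B\cap B'$ is a heavy face, so it equals $H(B)\cap H(B')$. Therefore the sets $H(B)$ form a tree decomposition of their union $K$, and $K\cap B=H(B)$.

A facet containing $H(B)$ lies in a bag of the same region. The heavy facets of one region are thus connected by heavy intersections, while those of different regions have light intersections. So these sets $K$ are exactly the clusters. Contracting each region, and merging regions without heavy faces into neighbors, gives the following.

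**Observation 4** *If (A) holds and the clusters are $K_1,\dots,K_c$ with $c\ge1$, there is a tree decomposition $A_1,\dots,A_c$ with light adhesions such that $K_j\subseteq A_j$, and $K_j$ contains every heavy face inside $A_j$.*

### 2.3 Amplifying rare events

The next lemma uses a sequential coupling in the style of Marton [15].

**Lemma 5** *Let $P$ be a distribution on a finite set $\Omega$, and let $E\subseteq\Omega^t$ satisfy $P^t(E)\ge e^{-\ell}$ with $\ell\ge1$. Draw $z_i^0,z_i^1$, $i\le t$, independently from $P$. With high probability, for at least an $e^{-O(\ell)}$ fraction of $b\in\{0,1\}^t$, the sequence $z^b=(z_i^{b_i})_i$ is within Hamming distance $O(\ell)$ of $E$.*

PROOF: Let $Q$ be $P^t$ conditioned on $E$. We generate $y\sim Q$ and $b$ together, one coordinate at a time. Given the past, let $u=Q(y_i=\cdot\,|y_{<i})/P-1$, and let $\bar u$ be $u$ clipped to $[-\frac12,\frac12]$. Take $b_i=0$ with probability $\frac12(1+\bar u(z_i^0)-\bar u(z_i^1))$.

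Then $z_i^{b_i}$ has density $1+\bar u-\mathbb E_P\bar u$ with respect to $P$. Since $\mathbb E_Pu=0$, we can couple it with $y_i$ so that they differ with probability at most $\mathbb E_P|u-\bar u|$. The conditional entropy of $b_i$ is at least $\ln2-O(\mathbb E_P\bar u^2)$. Also,
$$|u-\bar u|+\bar u^2=O\big((1+u)\ln(1+u)-u\big).$$
By the chain rule, the expectations of the right side sum to $O(\mathrm{KL}(Q\|P^t))=O(\ell)$. So the expected distance from $z^b$ to $y\in E$ is $O(\ell)$, and the entropy of $b$ given $z$ is at least $t\ln2-O(\ell)$.

By Markov's inequality, for most $z$ the law of $b$ given $z$ has divergence $O(\ell)$ from uniform, and gives probability at least $1/2$ to those $b$ with $z^b$ within distance $O(\ell)$ of $E$. By data processing, this set of $b$ has uniform measure $e^{-O(\ell)}$. ■

### 2.4 Tools from earlier work

**Theorem 6 ([7], [10, Lemma 2.3])** *Given $b\ge t^{-1/2}$ and $O(bt\epsilon^{-2})$ samples from distributions $p,q$ on $[t]$, one can, with high probability, output PASS if $p=q$ and $\|p\|_2\le b$, and FAIL if $|p-q|>\epsilon$.*

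No norm bound is needed in the second case, because $O(\sqrt t)$ samples estimate $\|p\|_2$ within a constant factor [5, Theorem 12].

**Theorem 7 ([6, Theorem 1.3])** *Let $U=U_1\cup U_2$ and $S=U_1\cap U_2$. Conditional independence of $x_{U_1}$ and $x_{U_2}$ given $x_S$ can be tested with*
$$O\Big(\big((N_U^2N_S^4)^{1/7}+(N_U^2N_S)^{1/4}+N_U^{2/3}\big)\epsilon^{-2}\Big)$$
*samples.*

## 3 Testing a regression family

Write the input as $p=\rho k$, and call it *null* if $k=k_\theta$ for some $\theta$. For a set $R$ of cells that meets every row, let $k^R$ be $k$ conditioned on $R$ in each row. Put $\Lambda=2^{10}$. We prove a stronger form of Theorem 2.

**Theorem 8** *There is an algorithm that takes $\tilde O(a^{2/3}m^{1/3}+m+D)$ samples and outputs a kernel $\hat k$ of the family, a set $R$, and a verdict. With high probability: (1) if $p$ is null, the verdict is PASS, $p(R)\ge1-\epsilon$, and $k\le\Lambda\hat k^R$ on $R$; (2) for any $p$, the verdict is FAIL or $|p-\rho\hat k|\le\epsilon$.*

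### 3.1 Certified learning

**Lemma 9** *Fix $\gamma>0$ and take $\tilde O(D)$ samples of $\rho k$, with empirical row distribution $\hat\rho$. With high probability, $|\hat\rho k-\hat\rho k_\theta|$ is within $\gamma$ of $|\rho k-\rho k_\theta|$ for every $\theta$. If $p$ is null, one also obtains $\hat k$ in the family with $|p-\rho\hat k|\le\gamma$.*

PROOF: On the support of $h$, each $\ln(k_\theta(y|x)/k_\theta(y'|x))$ is affine in $\theta$. Compare these functions with all multiples of $\gamma$ of absolute value at most $\ln(m/\gamma)$. The resulting hyperplanes cut $\mathbb R^D$ into $e^{\tilde O(D)}$ pieces. Two kernels from the same piece are $O(\gamma)$-close in every row, as one sees by comparing each label with the most likely one. Choose one kernel per piece. Hoeffding's inequality and a union bound give the first claim with error $O(\gamma)$.

For the second claim we use the minimum distance estimate [19]. For all representatives $k',k'',\hat k$ and $E=\{k'>k''\}$, the sample estimates $p(E)-(\rho\hat k)(E)$ within $\gamma$. The $\hat k$ with the least maximum absolute estimate has error $O(\gamma)$. Finally, rescale $\gamma$. ■

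An $L_1$ guarantee does not say where $\hat k$ is accurate. The next lemma finds an explicit set on which it is.

**Lemma 10** *With $\tilde O(D)$ samples one can produce $\hat k$ in the family and a set $R$, meeting every row, on which $1/\hat k^R=\tilde O(m)$. If $p$ is null, then with high probability $|p-\rho\hat k|\le\gamma$, $p(R)\ge1-\gamma$, and $\Lambda^{-1}\le k^R/\hat k^R\le\Lambda$ on $R$.*

PROOF: Let $\gamma'$ be a small constant times $\gamma$, and learn $\hat k=k_{\hat\theta}$ to accuracy $\gamma'$. For a batch of $t$ samples, put $T=\sum_i\phi(x_i,y_i)$. Let $W(\tau)$ be the sum of $\prod_ih(x_i,y_i')$ over the label sequences $y'$ that have statistic $\tau$ on the same rows. In the null case, $T$ has law $P(\tau)\propto W(\tau)e^{\theta\cdot\tau}$ given the rows, and so
$$e^{\theta\cdot v}\,\frac{W(T+v)}{W(T)}=\frac{P(T+v)}{P(T)}.\tag{3}$$

Let $L(v)$ be the median of $W(T+v)/W(T)$ over $O(\log(2am))$ independent batches. Call a triple $(x,y,y')$ *certified* if $v=\phi(x,y)-\phi(x,y')$ satisfies $L(\pm v)\ge e^{\mp\hat\theta\cdot v}/8$ for both signs. For each row $x$, draw an anchor $y_x\sim\hat k(\cdot|x)$. Put $(x,y)$ in $R$ if $(x,y,y_x)$ is certified and $\hat k(y|x)\ge\gamma'/m$. If this leaves a row empty, keep just its anchor.

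*Accuracy.* The right side of (3) has mean at most $1$. So with high probability $L(v)\le4e^{-\theta\cdot v}$ for all the vectors $v$ above. For a certified triple, $e^{(\theta-\hat\theta)\cdot v}$ then lies in $[1/32,32]$. Thus $k/\hat k$ varies by a factor of at most $\Lambda$ along each row of $R$, which gives the last claim.

*Coverage.* Let $\mathcal H_t\le D\ln(t+1)$ be the entropy of $T$ given the rows, for a batch of size $t$. The increment $\mathcal H_{t+1}-\mathcal H_t$ is the mutual information, given the rows, between one label and the statistic of $t+1$ samples. By data processing it is nonincreasing in $t$. So it is at most $\mathcal H_{t+1}/(t+1)\le\gamma'^2$ for some $t=\tilde O(D)$.

Draw $x\sim\rho$ and independent $y,y'\sim k(\cdot|x)$. Pinsker's inequality gives $\mathbb E|P-P(\cdot+v)|\le3\gamma'$. Hence all triples outside a set of probability $O(\gamma')$ have two properties:

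* the mean of $|P-P(\cdot+v)|$ over the rows of a batch is at most $1/4$;
* $k/\hat k\in[\frac12,2]$ at both labels.

By the first property, (3) is at least $1/2$ with probability at least $3/4$, and the same holds for $-v$. So with high probability all these triples satisfy $L(\pm v)\ge e^{\mp\theta\cdot v}/2$. By the second property they are certified.

Drawing the anchor from $\hat k$ rather than $k$, and discarding unlikely labels, loses a further $O(\gamma')$ in expectation. Markov's inequality gives $p(R)\ge1-\gamma$. ■

### 3.2 The sieve

Put $\delta=\epsilon^2/32$, and let $\gamma$ be a sufficiently small constant times $\delta$. Apply Lemma 10. Estimate $p(R)$ and $(\rho\hat k)(R)$ within $\gamma$, and output FAIL if either estimate is below $1-3\gamma$. Otherwise replace $p$ by its conditioning on $R$, $h$ by $h\mathbf 1_R$, and $\hat k$ by $\hat k^R$. This changes $|p-\rho\hat k|$ by $O(\gamma)$.

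Let $s$ be a batch size to be chosen below. Using $\tilde O(s)$ samples, split each row $x$ into $1+\lfloor s\hat\rho(x)\rfloor$ equally likely copies, as in [10]. With high probability we are now in the following situation.

* There are at most $a+s$ rows, each of mass $O(1/s)$, and $\hat k\ge1/M$ on $R$, where $M=\tilde O(m)$.
* In the null case, $\Lambda^{-1}\le k/\hat k\le\Lambda$ on $R$ and $|p-\rho\hat k|=O(\gamma)$.
* It suffices to reject when $|p-\rho\hat k|\ge\epsilon/2$.

Given a batch $Y$ of $s$ samples, let $\pi(Y)$ be the probability that fresh labels, drawn from $\hat k$ on the same rows, reproduce its statistic $T$.

> **Sieve**$(Y)$
> (1) Keep the rows of $Y$.
> (2) If $\pi(Y)\ge e^{-\delta s}$, draw the labels from $\hat k$ conditioned on reproducing $T$.
> (3) Otherwise draw them from $\hat k$ without conditioning.

**Lemma 11** *For every $p$, the law $p'$ of a uniformly chosen output sample satisfies $|p'-\rho\hat k|\le\epsilon/4$. In the null case, the output agrees with a batch whose labels, given the rows, are independent draws from $k$, except with probability $(s+1)^De^{-\delta s/2}+e^{-\Omega(\delta^2s)}$.*

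PROOF: Given $Y$, the output labels have divergence at most $\delta s$ from $\prod_i\hat k(\cdot|x_i)$. The divergences of the individual labels therefore sum to at most $\delta s$. Pinsker's inequality gives $|p'-\rho\hat k|\le\sqrt{2\delta}=\epsilon/4$.

The law of the labels given the rows and $T$ does not depend on the parameter. So in the null case a sieve that always conditions is exact, and we only need to bound the probability of step (3). We have
$$\pi(Y)=P(T)\prod_i\frac{\hat k(y_i|x_i)}{k(y_i|x_i)} .$$
Since $T$ takes at most $(s+1)^D$ values, $P(T)<e^{-\delta s/2}$ has probability at most $(s+1)^De^{-\delta s/2}$. The variables $\ln(k/\hat k)$ are bounded and have mean at most $\Lambda|p-\rho\hat k|\le\delta/4$. Hoeffding's inequality handles the product. ■

### 3.3 The test

PROOF OF THEOREM 8: Regard batches as count vectors, with inner product $\langle u,v\rangle=\sum_Ruv/\hat k$. For two batches $Y_1,Y_2$ with independently sieved versions $Y_1',Y_2'$, define
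$$Z(Y_1,Y_2)=\mathbb E\,\langle Y_1-Y_1',\,Y_2-Y_2'\rangle ,$$
where the expectation is over the sieve only. The inner product is at most $4s^2M$ in absolute value.

Let $\ell=\ln(4amMs^2)$. Let $L$ be a large constant times $\ell^2$, and $\tau$ a large constant times $L^3(\sqrt{sm}+M)$. Choose $s=\tilde O(a^{2/3}m^{1/3}+m+D)$ so that the error in Lemma 11 is at most $e^{-L}$ and
$$\frac{s^2\epsilon^2}{16(a+s)}\ge2\tau .$$
Let $E=\{Z>\tau\}\subseteq R^{2s}$. Let $E^+$ be its Hamming neighborhood, with the radius $O(\ell)$ of Lemma 5. The test draws $2s$ pairs of samples. It outputs FAIL if the fraction of $b$ with $z^b\in E^+$ reaches the bound $e^{-O(\ell)}$ of that lemma.

*Soundness.* If $|p-\rho\hat k|\ge\epsilon/2$, then $|p-p'|\ge\epsilon/4$. By Cauchy–Schwarz,
$$\mathbb EZ=s^2\langle p-p',p-p'\rangle\ge\frac{s^2|p-p'|^2}{a+s}\ge2\tau .$$
Thus $p^{2s}(E)\ge e^{-\ell}$, and Lemma 5 applies.

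*Completeness.* Let $\tilde p=((1-1/s)\rho+\mathsf U/s)k$. It has all the null properties listed in Section 3.2, and $\tilde p\ge e^{-O(\ell)}$ on $R$. We first bound $\tilde p^{2s}(E)$.

Except with probability $e^{O(\ell)-L}$, no row occurs more than $L$ times in a batch. Condition on such rows, and use the exact version of the sieve. The four products $\langle Y_1,Y_2\rangle,\dots,\langle Y_1',Y_2'\rangle$ then have the same distribution. Each is a sum over rows of independent terms bounded by $L^2M$. A row that occurs $n_1$ and $n_2$ times contributes variance at most $(n_1n_2)^2\Lambda^2m$. So the total variance is at most $L^3\Lambda^2sm$.

By Bernstein's inequality, $\langle Y_1-Y_1',Y_2-Y_2'\rangle>\tau/2$ has probability at most $e^{O(\ell)-L}$. Given any point of $E$, this event has probability at least $e^{-\ell}$. Hence $\tilde p^{2s}(E)\le e^{O(\ell)-L}$.

A sequence has $e^{O(\ell^2)}$ neighbors within distance $O(\ell)$, and their $\tilde p$-probabilities exceed its own by a factor of at most $e^{O(\ell^2)}$. Also $p^{2s}=O(\tilde p^{2s})$ pointwise. So $p^{2s}(E^+)\le e^{O(\ell^2)-L}$. This is the mean of the fraction that the test computes, and Markov's inequality finishes the proof. ■

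## 4 Testing factorization

Let $\sigma$ be admissible, let $s=\lceil n^\sigma\rceil$, and let $\gamma$ be a small constant times $\epsilon$. By (B), $\sqrt N=O(s)$.

Suppose first that no facet is heavy. Arrange $X_V$ in $O(\sqrt N)$ rows of $O(\sqrt N)$ cells. Take as features the $O(s)$ indicators of the values of the facets. Run Theorem 8 with accuracy $\gamma$, and learn the row marginal $\hat\rho$. Accept if the run passes and $\hat\rho\hat k$ is $O(\gamma)$-close to $\mathcal M(\Delta)$.

From now on we assume that there is a cluster, and use the decompositions of Section 2.2. Let $\Delta^*$ be $\Delta$ with the clusters and their subsets added as faces.

### 4.1 The heavy separators

Call a distribution on a cluster *proper* if it factorizes over the sets $H(B)$ of that cluster's region.

**Lemma 12** *Properness of $p_K$ can be tested with $\tilde O(s)$ samples.*

PROOF: We recurse on subtrees of the region. Let $U$ be the union of the sets $H(B)$ in a subtree. Let $S$ be its lightest adhesion, and let $U_1,U_2$ be the unions on the two sides of that edge. Test conditional independence given $x_S$, and recurse on both sides. A proper distribution passes every test. Conversely, (2) shows that if every tested statement holds within $\gamma$, then $p_K$ is $O(\gamma)$-close to proper.

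No test is needed if $U_1$ or $U_2$ equals $S$. Otherwise $U$ is not a face, since each face lies on one side of the edge. Enlarge each $H(B)$ to a facet and apply (C), to get $7\sigma\ge2\alpha(U)+4\alpha(S)$. As $\alpha(S)>\sigma$, this implies $4\sigma\ge2\alpha(U)+\alpha(S)$ and $3\sigma\ge2\alpha(U)$. So all three terms in Theorem 7 are $O(s)$. ■

The next lemma is a robust form of collapsibility [2].

**Lemma 13** *If $p\in\mathcal M(\Delta)$, then every $p_{K_j}$ is proper. If $p$ is $\gamma$-close to $\mathcal M(\Delta^*)$ and every $p_{K_j}$ is $\gamma$-close to proper, then $p$ is $O(\gamma)$-close to $\mathcal M(\Delta)$.*

PROOF: Fix a cluster $K$, and let $q=\varphi(x_K)\psi$, where $\psi$ factorizes over $\Delta$ and the other clusters. Delete the edges of the region of $K$ from the tree of Lemma 3. Each remaining subtree contains exactly one bag $B$ of this region. Let $V_B$ be the union of its bags.

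Each factor of $\psi$ lives on one $V_B$. Distinct sets $V_B$ meet only inside $K$, and $V_B\cap K=H(B)$. So summing $\psi$ over the variables outside $K$ gives a product $\prod_BZ_B(x_{H(B)})$. Taking $\varphi=1$ proves the first claim.

For any proper $r$, the distribution $r(x_K)q(x|x_K)=r\psi/\prod_BZ_B$ factorizes without the added face $K$. Its distance from $q$ is $|r-q_K|$. Apply this to the clusters one at a time. ■

### 4.2 The light separators

For each $j$, form a regression family with rows $X_{K_j}$, labels $X_{A_j\setminus K_j}$ and $h=1$. Its features indicate the values of the light faces inside $A_j$ and of the adhesions at $A_j$.

For $q\in\mathcal M(\Delta^*)$, the kernel $q(x_{A_j}|x_{K_j})$ belongs to this family. Indeed, summing out the other variables produces functions of the adhesions, and the heavy factors cancel.

Here $D=O(s)$ and $m\le N/s=O(s)$. By (B), we also have $a^{2/3}m^{1/3}\le(NN_{K_j})^{1/3}=O(s)$. So running Theorem 8 on $p_{A_j}$ with accuracy $\gamma$ costs $\tilde O(s)$ samples. Let $\hat k_j,R_j$ be its outputs.

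Number the $A_j$ so that parents come first, and let $C_j$ be the adhesion between $A_j$ and its parent. Put
$$\bar p=p_{A_1}\bowtie\dots\bowtie p_{A_c}.$$
Then $\bar p_{A_j}=p_{A_j}$ for every $j$. If $p\in\mathcal M(\Delta)$, then $\bar p=p$.

**Lemma 14** *With $\tilde O(s)$ further samples one can, with high probability, output PASS if $p\in\mathcal M(\Delta)$, and FAIL unless $|p-\bar p|=O(\gamma)$.*

PROOF: An empirical distribution $\hat\rho_j$ of $\tilde O(s)$ samples satisfies $p_{K_j}\le2\hat\rho_j+1/s$. Let $r_j=\frac12(\hat\rho_j+\mathsf U)\hat k_j^{R_j}$ and $r=r_1\bowtie\dots\bowtie r_c$. If $p\in\mathcal M(\Delta)$, Theorem 8 gives $p_{A_j}\le4\Lambda(N_{K_j}/s)\,r_j$ on $R_j$.

For $j\ge2$, estimate $p_{C_j}$ from $\tilde O(s)$ samples. Call a value $z$ of $C_j$ *good* if its estimate is at least $\gamma((r_j)_{C_j}(z)+1/N_{C_j})$. By Chernoff bounds, a good value has true probability at least half this threshold, and the other values have total probability at most $3\gamma$.

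Let $R$ consist of the cells $x$ for which every $x_{A_j}$ is in $R_j$ and every $x_{C_j}$ is good. Check by sampling that $p(R)\ge1-O(\gamma)$, and reject otherwise. If $p\in\mathcal M(\Delta)$, this check passes, and on $R$ we have
$$p=\frac{\prod_jp_{A_j}}{\prod_{j\ge2}p_{C_j}}\le\Gamma r,\qquad\text{where }\ \Gamma=\tilde O\Big(\prod_j\frac{N_{K_j}}{s}\Big).$$

Now send each $x\in R$ to a uniformly random one of $\lceil Nr(x)\rceil$ copies of itself. Send every other cell to a uniformly random one of $N$ common dummy cells. The new domain has at most $3N$ cells. The distance between $p$ and $\bar p$ decreases by at most $2(1-p(R))$. If $p\in\mathcal M(\Delta)$, the image of $p$ has $L_2$ norm at most $\sqrt{\Gamma/N}$. So Theorem 6 needs $t=\tilde O(\sqrt{N\Gamma})$ samples of each image, and $t=\tilde O(s)$ by (B).

To sample the image of $\bar p$ we use the sieve of [5]. Start with $t$ samples of $p_{A_1}$. At stage $j$, sort $\tilde O(t+s)$ fresh samples into lists by their value on $C_j$. Extend each partial sample that has a good value by the next unused entry of the matching list, and send the others to the dummies. The expected demand for $z$ is at most $t\,p_{C_j}(z)$, so with high probability no good list runs out. ■

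### 4.3 The skeleton

The tests so far allow arbitrary factors on the adhesions. We now check that such factors are not needed. For each $j$, take $\tilde O(s)$ fresh samples of $p_{K_j}$, and let $\rho_j$ be their empirical distribution mixed with weight $\gamma$ of $\mathsf U$. The *skeleton* is the explicit distribution
$$P=\rho_1\hat k_1\bowtie\dots\bowtie\rho_c\hat k_c .$$
It may be very far from $p$. Let $d(\cdot)$ denote the distance to $\mathcal M(\Delta^*)$.

**Lemma 15** *Suppose that $|p-\bar p|$ and all the $|p_{A_j}-p_{K_j}\hat k_j|$ are $O(\gamma)$. Then with high probability $d(P)=O(d(p)+\gamma)$ and $d(p)=O(d(P)+\gamma)$.*

PROOF: Let $Q_0=\bar p$ and $Q_j=\rho_j(x_{K_j})\,Q_{j-1}(x|x_{K_j})$. These distributions are positive and factorize over the $A_i$. We prove two statements by induction on $j$.

* (i) The $A_i$-marginal of $Q_j$ is $O(\gamma)$-close to $\rho_i\hat k_i$ for $i\le j$, and to $p_{K_i}\hat k_i$ for $i>j$.
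* (ii) $d(Q_j)+\gamma=\Theta(d(Q_{j-1})+\gamma)$.

They imply the lemma, since (i) and (2) give $|Q_c-P|=O(\gamma)$.

Write $Q=Q_{j-1}$, $K=K_j$ and $\rho=p_K$, and let $\hat\rho$ be the fresh empirical distribution. For any $q$, let $q[\rho]=\rho(x_K)q(x|x_K)$. This operation preserves $\mathcal M(\Delta^*)$. We have $|Q[\rho]-Q|=O(\gamma)$ by induction, and $|Q[\hat\rho]-Q_j|\le2\gamma$.

Let $C$ be an adhesion at $A_j$. The marginal $Q[\hat\rho]_C$ is an average of independent probability vectors of length $O(s)$, with mean $Q[\rho]_C$. So with high probability
$$|Q[\hat\rho]_C-Q[\rho]_C|\le\gamma.\tag{4}$$
Given $x_{A_j}$, the branches of the tree at $A_j$ are independent. The law of each depends only on its adhesion, and is unchanged by the operation. This proves (i) for $i\ne j$.

For any two fixed kernels, $\mathbb E|\hat\rho k-\hat\rho k'|=|\rho k-\rho k'|$. Apply this and Markov's inequality to $Q(x_{A_j}|x_K)$ and $\hat k_j$, to get (i) for $i=j$. Apply it to $Q(x|x_K)$ and $q(x|x_K)$, where $q\in\mathcal M(\Delta^*)$ is nearly closest to $Q[\rho]$. With (1), this gives $d(Q_j)=O(d(Q)+\gamma)$.

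For the converse, let $q\in\mathcal M(\Delta^*)$ satisfy $|Q[\hat\rho]-q|\le\eta$. Here $q$ may depend on the sample. By (1), the kernels $Q(x_{A_j}|x_K)$ and $q(x_{A_j}|x_K)$ are $2\eta$-close on average under $\hat\rho$. The second belongs to the regression family. So by Lemma 9 they are $(2\eta+\gamma)$-close on average under $\rho$.

Similarly, by (1), the conditional laws of a branch under $Q$ and $q$ are $2\eta$-close on average under $Q[\hat\rho]_C$. By (4) they are $(2\eta+2\gamma)$-close under $Q[\rho]_C$. Adding these errors gives $|Q[\rho]-q[\rho]|=O(\eta+\gamma)$, which completes (ii). ■

### 4.4 Putting the tests together

> **Algorithm TestFactorization**$(p,\Delta,\epsilon)$
> (1) Test each $p_{K_j}$ for properness, with accuracy $\gamma$ (Lemma 12).
> (2) Run Theorem 8 on each $p_{A_j}$.
> (3) Compare $p$ with $\bar p$ (Lemma 14).
> (4) Build the skeleton $P$, and check that $d(P)=O(\gamma)$, with the constant from Lemma 15.
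> (5) PASS if all of these pass. Otherwise FAIL.

The algorithm uses $\tilde O(s)$ samples. If $p\in\mathcal M(\Delta)$, every step passes with high probability. Conversely, suppose that every step passes and none errs. Steps (2)–(4) and Lemma 15 give $d(p)=O(\gamma)$. Step (1) and Lemma 13 then put $p$ within $O(\gamma)\le\epsilon$ of $\mathcal M(\Delta)$. This proves the upper bound in Theorem 1.

## 5 Lower bounds for testing factorization

**Theorem 16** *There is an absolute $\epsilon_0>0$ such that, if $\sigma$ is not admissible and $n$ is large, testing $\mathcal M(\Delta)$ with $\epsilon\le\epsilon_0$ needs more than $n^\sigma/4$ samples.*

Put $s=n^\sigma$. For an *intensity* $\lambda:X_V\to[0,\infty)$, let $Y$ have independent counts $Y(x)\sim\mathrm{Poi}(\lambda(x))$. Given its size, $Y$ is a sample from $\lambda/|\lambda|$. It is therefore enough to find a null prior and an alternative prior on $\lambda$ such that:

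* null intensities factorize;
* with probability $1-o(1)$, $s/2\le|\lambda|\le2s$ under both priors, and the alternative intensity is at distance at least $s/100$ from every factorizing function;
* the two laws of $Y$ are at distance $o(1)$.

A construction for $\Delta[U]$ gives one for $\Delta$ by fixing the variables outside $U$. We obtain distance from the model by counting parameters.

**Lemma 17** *There is an absolute $c_0>0$ with the following property. Let $\Omega\subseteq X_V$, with $|\Omega|\to\infty$, have projections to the facets of total size at most $c_0|\Omega|$. On $\Omega$, let $\lambda=\lambda_0+\mu W$, where $\lambda_0\ge0$ is fixed and the $W(x)$ are independent nonnegative integers with $\Pr[W(x)=0]\in[\frac13,\frac23]$. With probability $1-o(1)$, every factorizing $q$ satisfies $|\lambda-q|\ge\mu|\Omega|/12$.*

PROOF: We may take $q$ positive. On $\Omega$, $\ln q$ ranges over a space of dimension at most $c_0|\Omega|$, which bounds the VC dimension of the sets $\{q>\lambda_0+\mu/2\}$. By Sauer's lemma there are at most $(e/c_0)^{c_0|\Omega|}$ such sets. By Hoeffding's inequality, each differs from $\{W\ge1\}$ in fewer than $|\Omega|/6$ cells with probability at most $e^{-|\Omega|/18}$. Take a union bound. Each cell where the two sets differ contributes at least $\mu/2$ to $|\lambda-q|$. ■

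### 5.1 Cuts

Suppose (A) fails. We may assume that $\Delta$ is prime, and that every separation that separates two particular facets $F_1,F_2$ has order greater than $\sigma$. Consider the graph whose edges are the two-element faces. By primality, it stays connected when any face is deleted.

Apply the max-flow min-cut theorem with vertex capacities $\alpha_v$. It gives weights $f_\pi$ on the paths $\pi$ from $F_1$ to $F_2$, including one-vertex paths, with total weight $f>\sigma$. After a small perturbation, every such path has positive weight and every vertex $v$ carries less than $\alpha_v$. Let $\mathcal Z=\prod_\pi[\lceil n^{f_\pi}\rceil]$.

Choose a constant $r$ with $(r+1)(f-\sigma)>f$. Choose a regular bipartite graph $G$, with edge set $E$, of degree at least $4/c_0$ and girth greater than $2r$. Deleting $F_1\cap F_2$ shows that there is a path $v_0,\dots,v_j$ from $F_1\setminus F_2$ to $F_2\setminus F_1$ whose interior avoids $F_1\cup F_2$.

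For $z\in\mathcal Z$ and an edge $uu'\in E$, form a cell as follows. Each variable records $z_\pi$ for all the paths $\pi$ through it. In addition, $v_0,\dots,v_{j-1}$ record $u$, and $v_j$ records $u'$. For large $n$ this fits in the alphabets.

The set $\Omega$ of these cells is defined by constraints on vertices and edges, so its indicator factorizes. The projection to $F_1$ carries exactly $(z,u)$, and the projection to $F_2$ carries exactly $(z,u')$. So every function $a_z(u)b_z(u')$ on $\Omega$ factorizes. Any other facet misses some path, by primality, so its projection has size $o(|\mathcal Z|)$.

We now match moments, as in [18]. Two different multisets of at most $r$ edges cannot have the same degrees, since their difference would contain a cycle of length at most $2r$. So the monomials of degree at most $r$ are linearly independent on the positive vectors $w\in\mathbb R^E$ of the form $w(uu')=a(u)b(u')$. Choose such vectors $w^1,\dots,w^J$ whose lists of monomial values span the whole space.

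Let $\eta$ be a small constant, and define two laws of $w$.

* In the null law, $w=\eta\mathbf 1$ with probability $1-\eta^{3/2}$, and $w=w^i$ with probability $\eta^{3/2}/J$.
* In the alternative law, $\eta\mathbf 1$ is replaced by $\eta W$, with $W$ uniform on $\{0,2\}^E$. This changes the moments of degree at most $r$ by $O(\eta^2)$. Restore all of them, including the total mass, by changing the probabilities of the $w^i$ by $O(\eta^2)$.

Put $\lambda(z,\cdot)=\zeta w_z$, with independent $w_z$ and $\zeta=s/(\eta|\Omega|)=\Theta(n^{\sigma-f})$. The total intensity is $(1+O(\sqrt\eta))s$. Lemma 17, applied to the blocks $z$ of type $\eta W$, gives the required distance. By Taylor expansion of the Poisson probabilities, the two laws of one block's counts differ by $O(\zeta^{r+1})$. So the laws of $Y$ differ by $O(n^f\zeta^{r+1})=o(1)$.

### 5.2 Collisions

Suppose (A) holds and (B) fails. Root the tree of Lemma 3, and list its sets $H(B)$ as $F_1,\dots,F_\ell$, ancestors first. Put
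$$T_i=F_i\cap\bigcup_{j<i}F_j,\qquad m_i=N_{F_i\setminus T_i},\qquad\vartheta_i=\max(1,s/N_{T_i}),\qquad\Gamma=\prod_i\frac{m_i}{\vartheta_i}.$$
The set $T_i$ is light at the top of a region, and elsewhere it is the heavy adhesion to the parent. So $\Gamma=\Theta(\prod_K(N_K/s))$, and the failure of (B) says that $s^2=o(N\Gamma)$. If $\ell\ge1$, then $\Gamma\le N/s$. In all cases, therefore, $s^3=o(N^2)$.

Define a random distribution $p$ by generating $x_{F_i\setminus T_i}$ from $x_{T_i}$, for $i=1,\dots,\ell$ in turn. With probability $1-1/(2\ell)$, step $i$ is uniform. Otherwise it uses a random probability vector attached to $(i,x_{T_i})$. These vectors are independent and Dirichlet, with all parameters equal to $\vartheta_i/m_i$. The remaining variables are uniform. Then $p\in\mathcal M(\Delta)$ and $p\ge1/(2N)$.

Let $\mu=s/(2N)$. The null intensity is $sp$. The alternative is $sp-\mu e^{-\mu}+\mu W$, with independent $W(x)\sim\mathrm{Poi}(1)$. Lemma 17 applies with $\Omega=X_V$.

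A $\mathrm{Poi}(\mu W)$ count is a sum of groups, where the numbers of groups of size $j$ are independent $\mathrm{Poi}(e^{-\mu}\mu^j/j!)$ variables. So the alternative sample is the null sample plus independent groups of size at least two, placed at uniform cells. The expected number of groups of size three or more is $O(s^3/N^2)=o(1)$. The expected number of pairs is $O(s^2/N)$. If $\ell=0$ this is $o(1)$, and we are done. So let $\ell\ge1$.

**Claim 18** *Adding two copies of a uniform cell to the null sample changes its law by $O\big(\sqrt{N/(s^2\Gamma)+1/s}\big)$.*

Given the claim, add the pairs one at a time. By the triangle inequality and data processing, the total change is $O\big(\sqrt{s^2/(N\Gamma)+s^3/N^2}\big)=o(1)$.

PROOF OF CLAIM 18: Mark each sample point with the set of steps at which it used the Dirichlet vector, and give the added points every mark. Revealing the marks can only increase the distance. Below, $x$ and $x'$ are independent, uniform, fully marked cells.

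Let $g(x|y)$ be the posterior probability, given a marked sample $y$, that two further points both equal $x$. By the Pólya urn formula,
$$g(x|y)=\frac{\prod_im_i^2}{(2\ell)^{2\ell}N^2}\prod_i\frac{(\vartheta_i/m_i+u_i)(\vartheta_i/m_i+u_i+1)}{(\vartheta_i+v_i)(\vartheta_i+v_i+1)}.\tag{5}$$
Here $u_i$ and $v_i$ count the points of $y$ with mark $i$ that agree with $x$ on $F_i$ and on $T_i$, respectively.

The likelihood ratio of the enlarged sample at $y$ is
$$\frac1{Ns^2}\sum_{x'}\frac{y(x')(y(x')-1)}{g(x'|y-2x')}.$$
Its mean at $y=Y+2x$ is $1+\chi^2$. For any function $f$,
$$\mathbb E[Y(x')(Y(x')-1)f(Y-2x')]=s^2\,\mathbb E[g(x'|Y)f(Y)].$$
It follows that
$$1+\chi^2=\mathbb E\frac{g(x'|Y)}{g(x'|Y+2x)}+\frac1{Ns^2}\,\mathbb E\frac{4Y(x)+2}{g(x|Y)} .$$

By (5), the first ratio is at most $1+O(\sum_i\mathbf 1[x_{T_i}=x'_{T_i}]/\vartheta_i)$. Its mean is $1+O(1/s)$, since $N_{T_i}\vartheta_i\ge s$. Also by (5),
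$$1/g(x|Y)=O\Big(N^2\Gamma^{-1}\prod_i(1+v_i/\vartheta_i)^2\Big).$$
By Hölder's inequality, it remains to show that $Y(x)$ and the $v_i/\vartheta_i$ have bounded moments of every fixed order.

Given $j$ earlier points, the urn generates the next one by starting from a uniform cell and sometimes copying coordinates from an earlier point. The first copy occurs at step $i$ with probability at most $j/(N_{T_i}\vartheta_i)\le j/s$. So the next point agrees with $x$ on a given set $T$ with probability at most $1/N_T+\ell j/s$. The number of points that agree with $x$ on $T$ therefore has $j$-th factorial moment $O((1+s/N_T)^j)$. Take $T=T_i$ and $T=V$. ■

### 5.3 Heavy separators

Suppose (C) fails for $\beta$ and the facets $F_1,\dots,F_\ell$. We may assume that their union is $V$. Fix a spanning tree on these facets whose edges $e$ have intersections $S_e$ of weight at least $\beta$.

Put $\mu=s/N$ and $t=s/n^\beta\ge\mu$. Both $t$ and $s\mu^2t^4=s^7/(N^2n^{4\beta})$ tend to zero polynomially. So we can fix a small $\delta>0$ and a constant $r\ge3$ such that $\zeta=n^{-\delta}$ satisfies
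$$t\le\zeta^4,\qquad s\mu^2t^4\le\zeta^2,\qquad s\zeta^r\le\zeta .$$

A *site* is an edge $e$ together with a value of $S_e$. The *footprint* of a cell $x$ is the set of sites $(e,x_{S_e})$. The footprint of a multiset of cells is the union of their footprints. Two cells are *adjacent* if their footprints meet. Each cell is adjacent to the same number $d$ of other cells, and $\mu(d+1)\le\ell t$.

We will describe the sample as a *gas*. This is a random set of objects $\pi$, called *polymers*, with nonempty and pairwise disjoint footprints $\Phi_\pi$. A set has probability proportional to the product of the weights $\omega(\pi)$ of its members. We compare gases through their birth and death dynamics, as studied in [11].

**Lemma 19** *Suppose that two weight functions $\omega_0,\omega_1$ satisfy $\sum_\pi\omega_b(\pi)|\Phi_\pi|=O(s)$, and that the part of this sum over the polymers containing any one site is at most $1/2$. If $\sum_\pi(\sqrt{\omega_0(\pi)}-\sqrt{\omega_1(\pi)})^2=o(1/\log s)$, then the two gases are at distance $o(1)$.*

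PROOF: Propose each polymer at rate $\omega_b(\pi)$, and accept it if its footprint is unoccupied. Remove each present polymer at rate $1$. The gas is reversible for this chain.

Couple a stationary copy with a copy started empty, using the same proposals and removal times. Let $\Psi$ be the total footprint size of the polymers present in just one copy. Removals decrease $\Psi$ at rate $\Psi$. A proposal increases $\Psi$ only if it meets one of these polymers, so proposals increase it at rate at most $\Psi/2$. Hence at time $4\ln s$ the two copies agree with probability $1-O(1/s)$.

Up to that time, the Poisson processes of proposals for $\omega_0$ and $\omega_1$ have squared Hellinger distance $O(\log s)\sum_\pi(\sqrt{\omega_0}-\sqrt{\omega_1})^2=o(1)$. The chain started empty is the same randomized function of the proposals in both cases. ■

**The form of the priors.** A *patch* consists of a nonempty footprint $\Phi$, an *activity* $a\ge0$, and an intensity $w$ supported on cells whose footprints lie in $\Phi$. Given a set of patches with disjoint footprints, call a cell *free* if its footprint meets none of them. Let $\lambda$ be the sum of the patch intensities, plus $\mu W(x)$ on each free cell. In the null case $W=1$. In the alternative, $W(x)\in\{0,2\}$.

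The prior probability of a set of patches together with $W$ is proportional to $e^{|\lambda|}$, times the product of the activities, times the probability of $W$ under independent uniform choices.

Suppose that each patch intensity factorizes over $F_1,\dots,F_\ell$. Then so does the null $\lambda$. To see this, color each site by the patch that contains it, or as free. Let the $i$-th factor vanish unless the sites of $x$ at all the tree edges incident to $F_i$ have one color. In that case let it be the $i$-th factor of that patch, or $\mu^{1/\ell}$ for the free color. Since the tree is connected, the product is $\lambda$.

The factor $e^{|\lambda|}$ cancels the factor $e^{-|\lambda|}$ in the Poisson likelihood. Associate with each patch the polymer $(\Phi,M)$, where $M$ is the multiset of its sample points. Associate with each connected component $M$ of the free sample the polymer formed by its footprint and $M$. These polymers determine $Y$, and they form a gas with weights
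$$\omega(\Phi,M)=\sum_{\text{patches on }\Phi}a\,\frac{w^M}{M!}\ +\ \mathbf 1[M\text{ is connected with footprint }\Phi]\,\frac{\mu^{|M|}\,\mathbb EW^M}{M!}.$$
Here $w^M=\prod_xw(x)^{M(x)}$, $M!=\prod_xM(x)!$, and the expectation is under the uniform choices. Write $\omega_0$ and $\omega_1$ for the null and alternative weights.

Consider the second term. By counting spanning trees, the components of size $j$ have total weight at most $O(s)\cdot O(t)^{j-1}$. Those with a repeated cell have total weight at most $O(s\mu)\cdot O(t)^{j-2}$. Only the latter differ between the two cases. The alternative has excess weight $\mu^j(2^{j-1}-1)/j!$ on $j$ copies of a cell, and $\mu^3/2$ on $\{x,x,y\}$ for adjacent $y\ne x$. The rest of the excess totals $O(s\mu t^2)$.

We use three kinds of patches. The first two cancel the two explicit excesses, and the third hides what is left. Let $J=\ell r+1$.

**Point patches.** For each cell $x$ and $\theta\in[J]$, take the footprint of $x$, intensity $\zeta\theta$ at $x$, and activity $\mu$. In the alternative, change the activity by $c(\theta)$, where
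$$\sum_\theta c(\theta)=0,\qquad\sum_\theta c(\theta)(\zeta\theta)^j=-\mu^j(2^{j-1}-1)\quad(1\le j\le r).$$
This Vandermonde system has a solution with $c=O(\mu^2/\zeta^2)=o(\mu)$. It cancels the first excess for $j\le r$.

**Pair patches.** For each ordered pair $x\neq y$ of adjacent cells and each $\theta\in[J]^2$, take the footprint of $\{x,y\}$, activity $\mu/d$, and intensity
$$w_\theta(z)=\zeta\theta_1\prod_{i\le\ell}\big(\mathbf 1[z_{F_i}=x_{F_i}]+\theta_2\mathbf 1[z_{F_i}=y_{F_i}]\big).$$
Choose constants $\nu(\theta)$ that extract the coefficient of $\theta_1^2\theta_2^0$ from any polynomial of degree less than $J$ in each variable. At $\theta_2=0$ the intensity is supported on $x$ alone. So, for $|M|\le r$,
$$\sum_\theta\nu(\theta)\,w_\theta^M=\zeta^2\,\mathbf 1[M=\{x,x\}].$$

In the alternative, subtract $\eta\nu(\theta)$ from $w_\theta(y)$, where $\eta=\mu^2d/\zeta^2=O(\mu t/\zeta^2)$. The result is positive, since $w_\theta(y)\ge\zeta$. For $|M|\le r$, the change in the weight to first order in $\eta$ is
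$$-\frac{\mu\eta}{d}\,\mathbf 1[y\in M]\sum_\theta\nu(\theta)\frac{w_\theta^{M-y}}{(M-y)!}=-\frac{\mu^3}2\,\mathbf 1[M=\{x,x,y\}].$$
This cancels the second excess. The pair patches have total activity $O(s)$ and supports of bounded size. So the terms of higher order total $O(s\eta^2)=O(s\mu t^2)$.

**Masking patches.** Let $e(\Phi,M)=|\omega_1-\omega_0|(\Phi,M)$ for the weights defined so far, and let $\mathcal E$ be its sum over $|M|\le r$. We have shown that $\mathcal E=O(s\mu t^2)$. Its sum over $|M|>r$ is $O(s\zeta^r)=O(\zeta)$, because all the patches so far have intensity $O(\zeta)$.

For each $(\Phi,M)$ with $|M|\le r$ and $e(\Phi,M)>0$, add the same patch to both priors. It has footprint $\Phi$, activity $\zeta s\,e(\Phi,M)/\mathcal E$, and intensity
$$w(z)=\prod_{i\le\ell}\mathbf 1[z_{F_i}=x_{F_i}\text{ for some }x\in M].$$
This intensity equals $1$ on $M$ and has total mass at most $r^\ell$. The difference $\omega_1-\omega_0$ is unchanged, and now $\omega_0\ge\zeta s\,e/(r!\,\mathcal E)$ whenever $|M|\le r$. Therefore
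$$\sum_\pi\big(\sqrt{\omega_1}-\sqrt{\omega_0}\big)^2\le\sum_{|M|\le r}\frac{e^2}{\omega_0}+O(\zeta)\le\frac{r!\,\mathcal E^2}{\zeta s}+O(\zeta)=O(\zeta).$$

**Conclusion.** The bounds above give $\sum_\pi\omega_b(\pi)|\Phi_\pi|^2=O(s)$. The construction is invariant under permutations of each alphabet, and each edge $e$ has at least $n^\beta$ sites. So the sum over any one site in Lemma 19 is $O(t)$. By that lemma, the two laws of $Y$ are at distance $o(1)$.

All null patch intensities factorize, so the null $\lambda$ does. Removing a patch only frees cells, so a patch is present with probability at most $ae^{|w|}=O(a)$. The patches therefore carry expected intensity $O(\zeta s)$, and the expected fraction of cells that are not free is $O(t)$. Given the patches, the alternative $W(x)$ are independent, and each equals $0$ with probability $1/(1+e^{2\mu})$. Thus $|\lambda|=(1+o(1))s$ with probability $1-o(1)$, and Lemma 17 applies to the free cells.

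This proves Theorem 16, and with it Theorem 1. ■
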